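# The exact price of depth-first activation in learning automata algorithms for connected dominating sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithm 6 of Akbari Torkestani and Meybodi for the stochastic minimum weight connected dominating set (MCDS) problem builds each candidate by a depth-first walk, pruning the actions that dominate no new vertex. We determine how good a set such a walk can build, whatever the automata learn. Let the expected weights lie in $[1,\kappa]$. Allow any pruning rule under which the walk does not backtrack from a vertex while one of its neighbors would dominate a new vertex. For every $k\ge3$ there is a graph whose MCDS consists of $k$ vertices of weight one, and on which every walk has weight at least $k+2\kappa(k-3)$. Conversely, if pruning is applied only at every third step, every graph with a $k$-vertex MCDS has a walk within $2\kappa(k-3)$ of the optimum. The optimal worst-case ratio of the best walk is therefore exactly $2\kappa+1$.

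Algorithm 6 is far from this limit. On some unit-weight $n$-vertex graphs, whose MCDS size depends only on $\varepsilon$, all its walks have at least $(1/2-\varepsilon)n$ vertices, and the constant $1/2$ is best possible. Unless NP = RP, no polynomial-time learning scheme guarantees it a ratio $n^{1-\varepsilon}$, even on graphs where it can build an MCDS. Our upper bounds concern the existence of walks, not the convergence of a reinforcement scheme.

*Keywords:* Connected dominating set; Stochastic graph; Distributed learning automata; Depth-first search; Lower bound

## 1. Introduction

A set of vertices dominates a graph if every other vertex has a neighbor in it. If it also induces a connected subgraph, it is a connected dominating set (CDS). In a wireless network a CDS serves as a routing backbone, so a light one is desirable. In the stochastic MCDS problem the vertex weights are random with unknown distributions, and a CDS of minimum expected weight must be found by sampling. We write $\gamma$ and $\gamma_c$ for the minimum sizes of a dominating set and of a CDS, and $\alpha$ for the independence number.

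Akbari Torkestani and Meybodi [1] proposed six learning automata algorithms for this problem. Only Algorithms 5 and 6 produce a CDS at every attempt. Both pass control from an automaton to a neighbor and backtrack when no action is left. Algorithm 6 also prunes every action that dominates no new vertex, and it has the lowest sampling rate in their ranking. The convergence theorem of [1] is stated for Algorithm 1, and we neither use nor examine it. Mollakhalili Meybodi and Meybodi [9] later observed, qualitatively, that this way of passing control limits distributed learning automata, and they introduced a more flexible mechanism.

Duchet and Meyniel [5] proved $\gamma_c\le3\gamma-2$ and $\gamma_c\le2\alpha-1$ by attaching short paths to a growing connected set. Our upper bounds adapt their idea to walks that cannot choose where to attach. Guha and Khuller [7] showed that growing a CDS greedily one vertex at a time can fail badly, while looking two vertices ahead gives a logarithmic ratio. Their example defeats one way of choosing the next vertex, whereas ours must defeat every way. The connected domination game of Borowiecki et al. [2] (see also Bujtás et al. [3]) requires each move to dominate a new vertex, but has no depth-first constraint. Savage [11] showed that the internal vertices of a depth-first spanning tree approximate a minimum vertex cover within a factor of two. Sam et al. [10] studied such trees with many or few leaves.

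To our knowledge, no earlier work bounds the quality of the sets that Algorithms 5 and 6, or variants with other pruning rules, can construct. Lower bounds on this quality hold for every learning rate, threshold, reinforcement scheme and number of samples. We prove the following.

- Among all *admissible* pruning rules, which never leave an automaton without an action while a neighbor would dominate a new vertex, the best guarantee for unit weights and $\gamma_c\ge3$ is exactly $3\gamma_c-6$. We also give the exact bound for weights in $[1,\kappa]$ when $r$ departures from depth-first order are allowed (Theorem 1).
- With unit weights and bounded $\gamma_c$, the best walk can contain almost $n$ vertices if one never prunes (Appendix A), and almost $n/2$ if one always prunes (Theorem 2). Pruning at every third step attains the optimal guarantee.
- Steering Algorithm 6 to within a factor $n^{1-\varepsilon}$ of the optimum is NP-hard, even when an MCDS that it can construct is given (Theorem 3).
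- On a ten-vertex unit disk graph, no depth-first walk with an admissible rule constructs the MCDS (Theorem 4). Hence Algorithms 5 and 6 admit no general theorem of convergence to the optimum.

Section 2 fixes the model, and Section 3 describes the new pruning rule. Section 4 proves the main results. Section 5 treats unit disk graphs and gives numerical examples, and Section 6 concludes.

## 2. Stochastic graphs and distributed learning automata

### 2.1. Stochastic graphs

Throughout, $G=(V,E)$ is a connected graph on $n$ vertices, and $N[v]$ is the closed neighborhood of $v$. Each vertex has a random weight with positive expectation $w(v)$. Only these expectations matter below, and we simply call them weights. They are scaled to lie in $[1,\kappa]$. We put $w(S)=\sum_{v\in S}w(v)$ and write $\mathrm{OPT}$ for the weight of an MCDS. Note that every CDS contains every cut vertex.

### 2.2. Distributed learning automata

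In Algorithms 5 and 6 of [1], each vertex carries a variable action-set automaton [12] whose actions are its neighbors. The automaton in control draws an available action in proportion to its stored probabilities, and the vertex drawn is *activated*. A stage ends as soon as the activated vertices dominate $G$. Their weights are sampled and the probabilities are updated. The output is the set built in the last stage.

**Definition 2.1.** During a stage, a vertex is *dominated* if it lies in $N[v]$ for some activated $v$. A vertex $u$ is *useful* if $N[u]$ contains an undominated vertex.

An activated vertex is not useful, and a vertex that is not useful stays so for the rest of the stage. While undominated vertices remain, one of them is at distance two from the activated set, so some activated vertex has a useful neighbor.

**Definition 2.2.** Before each activation, a *pruning rule* assigns to every activated vertex $z$ a set $A(z)$ of non-activated neighbors, its available actions. The rule may depend on the whole graph, the true weights, the history and random bits. It is *admissible* if $A(z)\neq\emptyset$ whenever $z$ has a useful neighbor.

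Algorithm 5 takes $A(z)$ to be all non-activated neighbors, and Algorithm 6 takes the useful ones. Both rules are admissible. So are rules that keep only the lightest useful neighbors, or only those that dominate the most new vertices.

**Definition 2.3.** A *run* is a sequence $v_1,\dots,v_\ell$ of activations formed as follows. The vertex $v_1$ is arbitrary. While undominated vertices remain, a vertex $z$ takes control and activates some $v_{i+1}\in A(z)$. If $A(v_i)\ne\emptyset$, then $z=v_i$. Otherwise a *return rule* selects an activated $z$ with $A(z)\neq\emptyset$. The weight of a run is the weight of its vertex set, which is a CDS.

The text of [1] returns along the activation path. This always succeeds under an admissible rule, since a vertex that is passed over never again has a useful neighbor. The pseudo code of [1] leaves the return rule open. Our results hold for every return rule.

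**Definition 2.4.** A *jump* is a step at which the algorithm overrides Definition 2.3 and gives control to an activated vertex $z$ of its choice with $A(z)\ne\emptyset$. Runs have no jumps unless this is stated.

The algorithms of [1] make no jumps. We use jumps to measure how much of the depth-first order must be given up.

For Algorithms 5 and 6, and for Algorithm 7 below, the lightest run is exactly the best that the automata can represent. To see this, fix a deterministic return rule and a run. Give the actions that $z$ takes in this run, in order, probabilities proportional to $1,\eta,\eta^2,\dots$, and give each of its other actions $\eta^n$. Whenever $z$ takes control, its earlier actions are disabled. Hence, given $v_1$, the run is followed with probability tending to one as $\eta\to0$.

## 3. The proposed CDS formation algorithm

Without pruning, a walk that enters a large clique may have to exhaust it before returning. With pruning at every step, the walk cannot pass through a vertex that dominates nothing new, even when a very useful vertex lies just behind it. The following rule avoids both problems. Continuing the numbering of [1], we call it Algorithm 7.

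```
Algorithm 7   CDS formation step
01: Activate a first vertex v(1) and set i ← 1
02: While some vertex is undominated Do
03:    If i+1 ∈ {4, 7, 10, ...} Then
04:       A(z) ← useful neighbors of z, for each activated z
05:    Else
06:       A(z) ← non-activated neighbors of z, for each activated z
07:    If A(v(i)) ≠ ∅ Then z ← v(i) Else obtain z from the return rule
08:    The automaton of z activates some v(i+1) ∈ A(z)
09:    i ← i+1
10: End While
```

**Fig. 1.** The CDS formation step of Algorithm 7.

More generally, Algorithm 7($r$) may make $r$ jumps, and it prunes only at activations $r+4,r+7,r+10,\dots$. Algorithm 7 is the case $r=0$. These pruning rules are admissible.

## 4. Reachability results

This section first determines the best guarantee of any admissible rule. It then determines the worst case of Algorithm 6 and the difficulty of training it.

**Theorem 1.** *Let $k\ge3$, $0\le r\le k-3$ and $\kappa\ge1$.*

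*(a) There is a graph with weights in $\{1,\kappa\}$, whose MCDS has $k$ vertices and weight $k$, such that under every admissible pruning rule every run with at most $r$ jumps has weight at least*
$$k+2\kappa(k-3-r). \tag{1}$$

*(b) In every graph with weights in $[1,\kappa]$, and for every CDS $S$ with $k$ vertices, Algorithm 7($r$) has a run with at most $r$ jumps and weight at most*
$$w(S)+2\kappa(k-3-r). \tag{2}$$

**Proof.** For (a), we construct a graph whose MCDS is a star (Lemma 1) and in which a light run cannot backtrack before it has entered every branch (Lemma 2). The run must then travel between the branches through pairs of heavy vertices. Part (b) follows from Lemma 3.

Put $m=k-1$ and $M=3k$. The graph $B_k$ is defined as follows.

- A center $c$ is adjacent to $s_1,\dots,s_m$. These $k$ vertices have weight one.
- For $1\le i\le m$ and $1\le t\le M$, there is a clique $Q_{i,t}$ of $(m-1)M$ vertices, all adjacent to $s_i$. These vertices have weight $\kappa$ and are called *heavy*.
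- For every $t$ and $i<j$, the cliques $Q_{i,t}$ and $Q_{j,t}$ are joined by $M$ edges, called *links*. They are placed so that each heavy vertex lies on exactly one link.

*Branch* $i$ is the set $\{s_i\}\cup\bigcup_tQ_{i,t}$, and *layer* $t$ is the set $\bigcup_iQ_{i,t}$.

**Lemma 1.** *A dominating set of $B_k$ with fewer than $M$ heavy vertices contains every $s_i$. The unique MCDS is $\{c,s_1,\dots,s_m\}$.*

**Proof.** Apart from $s_i$, the closed neighborhood of a vertex of $Q_{i,t}$ lies in layer $t$. So a dominating set that omits $s_i$ meets all $M$ layers.

The stated set is a CDS of weight $k$. Any CDS of weight at most $k$ has at most $k<M$ vertices, so it contains every $s_i$. These $m\ge2$ vertices are pairwise non-adjacent. The one remaining vertex must be adjacent to all of them, so it is $c$. □

**Lemma 2.** *Suppose that fewer than $M$ heavy vertices are activated and that some branch $j$ has no activated vertex. Then every activated vertex $z$ has a useful neighbor.*

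**Proof.** Take any $i\ne j$ and any $t$. Among the $M$ links between $Q_{i,t}$ and $Q_{j,t}$ there is a link $xy$, with $x\in Q_{i,t}$, such that $x$ is not activated. The set $N[y]\setminus\{x\}$ lies in branch $j$, so $y$ is undominated. Hence $x$ and $s_j$ are useful. If $z=c$, then $z$ is adjacent to $s_j$. Otherwise choose $i$ and $t$ so that $z\in\{s_i\}\cup Q_{i,t}$, and then $z$ is adjacent to $x$. □

Now consider a run with at most $r$ jumps. If it has at least $M$ heavy vertices, its weight is at least $3k\kappa$, which exceeds (1). So assume that it has fewer. By Lemma 1 it contains every $s_i$.

By Lemma 2 and admissibility, until all branches have been entered, every step other than a jump is made by the most recently activated vertex. During this period $c$ is therefore in control at most $r+1$ times: once directly after its own activation, and once for each jump.

The first activated vertex of a branch is $v_1$, or is activated by $c$, or is activated across a link. Thus at least $m-1-(r+1)=k-3-r$ activations cross links. No link is crossed twice, and the links are vertex-disjoint. If the run contains $c$, its weight is therefore at least (1). If it does not, then at least $m-1=k-2$ links are crossed. Its weight is then at least $k-1+2\kappa(k-2)$, which again exceeds (1). This proves (a).

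**Lemma 3.** *Let $S$ be a dominating set, and suppose that Algorithm 7($r$) is about to make a pruned activation. There is a non-activated $s\in S$ such that the next three activations, or fewer if the run ends, can be made without jumps and with total weight at most $w(s)+2\kappa$. Unless the run ends, they include $s$.*

**Proof.** The vertex in control activates a useful neighbor $x$. Let $y\in N[x]$ be a vertex that was undominated before this step. Then $y\ne x$, because $x$ was already dominated. Choose $s\in S\cap N[y]$. Neither $y$ nor $s$ was activated before this step.

The next two activations are not pruned. So $x$ keeps control and can activate $y$. If $s\notin\{x,y\}$, then $y$ keeps control and can activate $s$. Otherwise we make the third activation arbitrarily. In every case at most two vertices other than $s$ are activated. □

To prove (b), order $S$ as $u_1,\dots,u_k$ so that $u_1u_2u_3$ is a path and every later vertex has an earlier neighbor. This is possible because $S$ is connected. The first $r+3$ activations are not pruned. We can therefore activate $u_1,u_2,u_3$ without jumps, and $u_4,\dots,u_{r+3}$ with one jump each, stopping early if $G$ becomes dominated.

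Then we apply Lemma 3 repeatedly. Each application uses a different one of the remaining $k-3-r$ vertices of $S$. Summing the weights gives (2) and completes the proof of Theorem 1. □

**Corollary 1.** *Fix $r\ge0$ and $\kappa\ge1$. For an admissible rule, consider the weight of the lightest run with at most $r$ jumps, divided by $\mathrm{OPT}$. Its supremum over graphs with weights in $[1,\kappa]$ is at least $2\kappa+1$, with equality for Algorithm 7($r$).*

**Proof.** For the lower bound, let $k\to\infty$ in (1). For the upper bound, let $S$ be an MCDS with $k$ vertices. If $k\ge r+3$, use (2) and $k\le\mathrm{OPT}$. If $k<r+3$, the initial activations in the proof of (b) already construct $S$. □

With unit weights and no jumps, the optimal guarantee is thus $3\gamma_c-6$ for $\gamma_c\ge3$. In general, each jump saves exactly $2\kappa$ in the worst case. To make every $k$-vertex MCDS constructible, $k-3$ jumps are necessary and sufficient.

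**Theorem 2.** *Let all weights equal one.*

*(a) For every $M\ge4$ there is a graph with $n=8M+5$ and $\gamma_c=9$ on which every run of Algorithm 6 has more than $M$ vertices, while Algorithm 5 has a run with at most 13.*

*(b) For every $\varepsilon>0$ there are an integer $k$ and infinitely many graphs with $\gamma_c=k$ on which every run of Algorithm 6 has at least $(1/2-\varepsilon)n$ vertices.*

*(c) On every graph, Algorithm 6 has a run whose number of vertices is at most*
$$\min\left\{\frac{n+3\gamma-2}{2},\ \alpha+2\gamma-2\right\}. \tag{3}$$

**Proof.** We build a block in which Algorithm 6 is forced to dominate many vertices one at a time (Lemmas 4 and 5). This gives (a) and (b). Part (c) is proved last.

Let $H$ be a graph on $g\ge2$ vertices, not necessarily connected. Let $h\ge2$ and $M\ge g+2$. A *block* consists of:

- a copy of $H$ on a vertex set $T$;
- an independent set $Y$, divided into sets $Y_u$ $(u\in T)$ of size $M$, where $u$ is adjacent to all of $Y_u$;
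- a clique $X$ of size $gM$, joined to $Y$ by a perfect matching. Matched vertices are called *partners*.

The graph $F(H,h,M)$ consists of $h$ disjoint blocks and a center $c$ adjacent to all of $T$ in every block. It has $n=1+hg(2M+1)$ vertices. For a vertex $u$ of $H$, let $S_u$ consist of $c$ and, in every block, the set $T$, one vertex of $Y_u$ and its partner.

**Lemma 4.** *Each $S_u$ is an MCDS, so $\gamma_c=1+h(g+2)$. If $H$ has a Hamiltonian path ending at $u$, then $S_u$ is the vertex set of a run of Algorithm 6.*

**Proof.** The set $S_u$ is a CDS of the stated size. Any CDS contains the cut vertex $c$, and we show that it has at least $g+2$ vertices in each block. If it omits some $u'\in T$, it contains each vertex of $Y_{u'}$ or its partner, which makes $M\ge g+2$ vertices. If it contains $T$ and meets $X$, it also meets $Y$, by connectivity. If it contains $T$ and misses $X$, it contains all of $Y$.

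For the run, start at $c$ and follow the Hamiltonian path in one block. Each of its vertices $u'$ is useful when its turn comes, because $Y_{u'}$ is undominated. Then activate the chosen vertex of $Y_u$ and its partner. Both dominate new vertices of $X$. The block is now dominated and only $c$ can have useful neighbors, so every return rule gives control to $c$. Repeat in the other blocks. □

**Lemma 5.** *Consider a run of Algorithm 6 and a block that does not contain $v_1$. The vertices of this block that are activated before its first vertex of $Y$ form, in order, a path $P$ in $T$. The run contains at least $1+(g-|P|)M$ vertices of the block's clique $X$, where $|P|$ counts vertices.*

**Proof.** The block is entered from $c$ at a vertex of $T$. Since $c$ is activated, all of $T$ is dominated.

As long as only vertices of $T$ are activated in the block, $X$ is undominated. So the latest vertex $u$ has useful neighbors in $Y_u$ and keeps control. The run therefore follows a path $P$ in $T$ and then activates some $y\in Y_u$, where $u$ is the end of $P$. The only non-activated neighbor of $y$ is its partner $x$. This vertex is useful because $X\setminus\{x\}$ is undominated, so it is activated next.

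Now $T\cup X$ is dominated. The undominated vertices of the block are the $(g-|P|)M$ vertices in the sets $Y_{u'}$ with $u'\notin P$. From this point on, no dominated vertex of $Y$ is useful, since both its neighbors lie in $T\cup X$. The useful neighbors of an activated vertex of $X$ are thus exactly the partners of the undominated vertices of $Y$.

Control therefore stays in $X$ until all of $Y$ is dominated, and each activation dominates exactly one new vertex. □

Let $H$ be the edgeless graph $\overline K_g$, so that $|P|=1$ in Lemma 5. At least $h-1$ blocks avoid $v_1$, so every run has more than
$$(h-1)(g-1)M \tag{4}$$
vertices.

For (a), take $g=h=2$. Each block contains a path $u_1y_1x_1x_2y_2u_2$, where $T=\{u_1,u_2\}$, $y_i\in Y_{u_i}$, and $x_i$ is the partner of $y_i$. Joining the two paths through $c$ gives a dominating path on 13 vertices, which Algorithm 5 can follow.

For (b), take $h=g$, so that $\gamma_c=(g+1)^2$. As $M\to\infty$, the quotient of (4) by $n$ tends to $\frac12(1-1/g)^2$. This exceeds $1/2-\varepsilon$ for large $g$.

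For (c), let $S$ be a dominating set of size $\gamma$. Start at $v_1\in S$ and proceed in rounds. In each round, the vertex in control activates a useful neighbor $x$. Choose a vertex $y\ne x$ newly dominated by $x$, and choose $s\in S\cap N[y]$.

- If $y$ is now not useful, the round ends and is called *short*.
- Otherwise $x$ activates $y$. If $s$ is still useful after this, $y$ activates $s$. The round is called *long*.

Suppose that there are $p$ short rounds and $q$ long rounds. The run then has $\ell\le1+p+3q$ vertices. In a long round, $s$ is useful at the start and not useful at the end. Since $v_1$ is not useful in any round, $q\le\gamma-1$.

At the end of every round, $N[y]$ is dominated. So $v_1$ and the vertices $y$ of all rounds are distinct and pairwise non-adjacent. This gives $1+p+q\le\alpha$, and hence $\ell\le\alpha+2q\le\alpha+2\gamma-2$.

The vertex $y$ of a short round is never activated, so $\ell+p\le n$. Hence $2\ell\le n+1+3q\le n+3\gamma-2$. This completes the proof of Theorem 2. □

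By (c), the constant $1/2$ in (b) cannot be increased. Each stage samples every vertex of its run, so (a) and (b) also bound the number of samples taken in a single stage.

One might still hope to train Algorithm 6 efficiently on the graphs where a good run exists. The next theorem rules this out.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Consider the following task. The input is a unit-weight graph and an MCDS that is promised to be the vertex set of a run of Algorithm 6. The output is the activation sequence of a run of Algorithm 6 with at most $n^{1-\varepsilon}\gamma_c$ vertices. This task is NP-hard. Unless NP = RP, no randomized polynomial-time algorithm solves every instance with probability at least $1/2$.*

**Proof.** We reduce from the Hamiltonian path problem, which is NP-complete [6]. Given $H$ on $g\ge2$ vertices, put $M=(7g)^{\lceil2/\varepsilon\rceil}$ and $G=F(H,2,M)$. This graph has size polynomial in $g$. Since $n\le7gM$ and $\gamma_c=2g+5\le7g$,
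$$n^{1-\varepsilon}\gamma_c\le49g^2M^{1-\varepsilon}\le M.$$

Run the supposed algorithm, within its time bound, on $(G,S_u)$ for each vertex $u$ of $H$. Accept if some output lists the set $T$ of some block in the order of a Hamiltonian path.

If $H$ has no Hamiltonian path, we never accept. If it has one ending at $u$, then $(G,S_u)$ satisfies the promise by Lemma 4. A correct output on this input has at most $M$ vertices. Lemma 5 then forces $|P|=g$ in a block avoiding $v_1$, and we accept. □

A polynomial-time learning scheme that drives Algorithm 6 produces activation sequences, so Theorem 3 applies to it.

Algorithm 7 behaves differently. For unit weights, the greedy algorithm finds a dominating set $S$ with $|S|\le(1+\ln n)\gamma$ [8]. Start in $S$, make two arbitrary activations, and apply Lemma 3 repeatedly. With a polynomial-time return rule, this computes a run with at most $3|S|\le3(1+\ln n)\gamma_c$ vertices in polynomial time.

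## 5. Numerical examples

The experiments of [1] use graphs with eight and ten vertices, and random unit disk graphs. In a unit disk graph, points of the plane are adjacent when their distance is at most one. The obstruction already appears at this size and in this class.

**Theorem 4.** *For every $\kappa\ge1$ there is a ten-vertex unit disk graph, with weights in $\{1,\kappa\}$ and $\mathrm{OPT}=4$, on which every run under every admissible rule has weight at least $4+\kappa$.*

**Proof.** Place $c$ at the origin. For $j=0,\dots,8$, place $u_j$ at angle $40j$ degrees, with radius $1$ if $3\mid j$ and radius $1.2$ otherwise. Cyclically consecutive points $u_j$ are at distance less than $0.83$. All other pairs of them are at distance at least $2\sin40^\circ>1.28$. The graph is thus a 9-cycle together with a center adjacent to $u_0,u_3,u_6$. Give weight one to the vertices of the CDS $S=\{c,u_0,u_3,u_6\}$, and weight $\kappa$ to the rest.

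A connected set $D$ dominates at most $2+\sum_{v\in D}(\deg v-1)$ vertices. The vertices of $S$ have degree three, and all others have degree two. So $S$ is the only CDS with at most four vertices, and every other CDS has weight at least $4+\kappa$.

Suppose that a run has vertex set $S$. Let $u$ and $u'$ be the second and third of $u_0,u_3,u_6$ to be activated. The activated set is always connected, so $c$ precedes $u$, and $u'$ directly follows $u$. Let $u,x,y,u'$ be the path of length three on the cycle. Just after $u$ is activated, $y$ is undominated, so $x$ is useful. Hence $u$ keeps control. But $u'$ is not adjacent to $u$, which is a contradiction. □

On this graph, Algorithms 5 and 6 output the MCDS with probability zero at every learning rate, even when $\kappa=1$.

The linear gap of Theorem 2 cannot occur in unit disk graphs. Du and Du [4] proved that $\alpha\le3.399\gamma_c+4.874$ in every connected unit disk graph. By (3), Algorithm 6 then has a run with at most $5.399\gamma_c+2.874$ vertices. Its runs do not depend on the weights, and $1\le\gamma_c\le\mathrm{OPT}$. So, over unit disk graphs with weights in $[1,\kappa]$, the worst-case ratio of its lightest run lies between $1+\kappa/4$ and $9\kappa$.

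Table 1 evaluates the proved bounds on four graphs. No simulation is involved.

**Table 1.** Number of vertices in the smallest run, for unit weights.

| Graph | $n$ | $\gamma_c$ | Algorithm 5 | Algorithm 6 | Algorithm 7 |
|---|---|---|---|---|---|
| $F(\overline K_2,2,100)$ | 805 | 9 | ≤ 13 | > 100 | ≤ 21 |
| $F(\overline K_{10},10,1000)$ | 200,101 | 121 | not evaluated | > 81,000 | ≤ 357 |
| $C(5,200)$ (Appendix A) | 1,001 | 6 | ≥ 600 | 6 | ≤ 12 |
| $B_{10}$ | 64,810 | 10 | ≥ 24 | ≥ 24 | 24 |

## 6. Conclusion

Depth-first activation limits CDS construction before any learning takes place. For weights in $[1,\kappa]$, no admissible pruning rule guarantees a ratio below $2\kappa+1$, and the lightest run attains this guarantee when pruning is applied at every third step. Algorithms 5 and 6 can each be worse than the other by a factor linear in $n$. Guaranteeing that a $k$-vertex MCDS can be constructed requires $k-3$ jumps, so almost every step must be free to leave depth-first order.

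Two questions remain open. The first is the optimal constant for unit disk graphs. The second is whether a simple reinforcement scheme can learn runs of Algorithm 7 with a provable ratio.

## Appendix A. The walk without pruning

**Theorem A.1.** *For $h\ge3$ and $M\ge2$ there is a unit-weight graph $C(h,M)$, with $n=hM+1$ and $\gamma_c=h+1$, on which every run of Algorithm 5 has at least $(h-2)M$ vertices, while Algorithm 6 can construct the MCDS.*

**Proof.** Take $h$ disjoint cliques of size $M$, and join one vertex $s_i$ of each to a center $c$. The vertices $c,s_1,\dots,s_h$ are cut vertices and form a CDS, so they form the MCDS. In this order they are a run of Algorithm 6, since after each $s_i$ only $c$ can have useful neighbors.

Every run of Algorithm 5 enters all $h$ cliques. A clique that does not contain $v_1$ is entered from $c$. Control then stays in that clique until the clique is exhausted or the run ends. At most one clique contains $v_1$, and the run ends in at most one. So at least $h-2$ cliques are activated completely. □
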